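\documentclass{article}

\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\roc}{\mathrm{ROC}}
\newcommand{\cmi}{\mathrm{CMI}}
\newcommand{\tp}{\mathrm{TP}}
\newcommand{\fp}{\mathrm{FP}}
\newcommand{\kin}{k_{\mathrm{in}}}
\newcommand{\kout}{k_{\mathrm{out}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Privacy of Records That Membership Inference Does Not Expose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Membership inference attacks on generative models identify some training records and leave the status of the others open.
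We prove that, for every training algorithm, the records an optimal attack identifies are essentially the only ones that cannot be given differential privacy.
First, suppose an algorithm uses $m$ records and the Bayes-optimal attack finds $k$ of them, on average, among $p$ candidates.
Run the algorithm without noise on a random subsample of $\tilde O(pm\log(1/\delta)/\epsilon)$ records, and allow a small probability of aborting.
We show that one can then name about $k$ records so that the output, together with the named records in the clear, is $(\epsilon,\delta)$-differentially private for everyone else.
A converse holds for each algorithm separately.
Next, we relate $k$ to generalization.
Releasing $n$ samples from a generator with Kullback--Leibler generalization error $\kappa$ costs at most about $n\kappa$ named records.
More generally, three quantities coincide in the limit: $m$ times the intercept of the optimal ROC curve, the fewest records that must be named to reproduce the algorithm's output, and the least conditional mutual information, in bits, needed to reproduce it.
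\end{abstract}

\section{Introduction}\label{sec:intro}

A generative adversarial network (GAN) is trained on $m$ records drawn from a distribution $\mu$ and then produces new samples that should resemble $\mu$ \citep{goodfellow}.
Such samples are often proposed as a substitute for sensitive data, but they can betray which records were used in training \citep{hayes}.
The standard defense adds noise during training to obtain differential privacy \citep{abadi}, at a cost in fidelity.

\citet{lin} asked how much privacy the samples have when no noise is added, and whether generalization alone provides it.
Under assumptions on the architecture, they proved that $n$ generated samples are $(\epsilon,\delta)$-differentially private with $\delta=O(n/m)$.
They pointed out that publishing $n$ raw records has the same rate.
Separately, assuming a Gibbs distribution for the trained parameters, they bounded the ROC curve of membership inference attacks.

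Guarantees of this kind do not say what happens to a typical record.
The bound $\delta=n/m$ limits an attacker to about $n$ confident identifications.
It does not give the remaining records differential privacy with negligible $\delta$.
A bound on the ROC curve says even less, since it ignores attackers who know the other records or who combine several releases.

In this work, we close this gap at the price of a polynomially larger dataset.
We consider mechanisms that \emph{name} a set $T$ of records, may publish them in the clear, and are differentially private for every record outside $T$.
The choice of $T$ is itself covered by the guarantee.
We determine how large $T$ must be, with no assumptions on the architecture, the training procedure or the data.

\begin{itemize}
\item For differential privacy, let $M$ be any algorithm on $m$ records.
Suppose the Bayes-optimal attack correctly identifies $k$ training records, on average, when they are hidden among $p$ candidates.
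We run $M$ unchanged on a random subsample of
\[
N=\tilde O\!\left(\frac{pm\log(1/\delta)}{\alpha^4\epsilon}\right)
\]
records and abort with probability at most $\alpha$.
We show that naming $(1+\alpha)k+\alpha$ records in expectation makes the release $(\epsilon,\delta)$-differentially private for all others (Theorem~\ref{thm:main}).
Conversely, every such mechanism that reproduces the output of $M$ must name nearly as many records as an attack on $M$ finds at false positive rate $1/\mathrm{poly}(N)$ (Proposition~\ref{prop:converse}).

\item For membership inference, we bound $k$ by several measures of generalization (Proposition~\ref{prop:bounds}).
As a result, $n$ samples from any generator with expected Kullback--Leibler (KL) error $\kappa$ can be released with differential privacy for all but about $n\kappa$ records.
An $(\epsilon_0,n/m)$-differentially private algorithm can be replaced by one with negligible $\delta$ that names about $n$ records, so the comparison made by \citet{lin} holds literally.
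Finally, we show that the intercept of the ROC curve, the number of named records and conditional mutual information measure the same thing, with constant one (Theorem~\ref{thm:equal}).
\end{itemize}

Section~\ref{sec:background} gives definitions and reviews earlier work.
Section~\ref{sec:dp} contains the main theorem and its converse, and Section~\ref{sec:mi} the connections to generalization.
Section~\ref{sec:discussion} lists limitations.
The lemmas are proved in the appendix.

\section{Background and Related Work}\label{sec:background}

\paragraph{GANs and other mechanisms}
A GAN fits a generated distribution $g$ by playing a generator against a discriminator.
We treat the whole procedure as a randomized mechanism $M$ that maps $m$ records to an output $Y$.
The output may be $n$ samples from $g$, the parameters of $g$, or anything else.
Records lie in a standard Borel space $X$.
Outputs lie in a countable set, as they do when written with finite precision.
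No bound below depends on the size of either space.

A mechanism $M'$ on $N\ge m$ records is an \emph{$\alpha$-simulator} of $M$ if, for every $\mu$, its output $Y$ on $\mu^N$ is within total variation (TV) distance $\alpha$ of the output of $M$ on $\mu^m$.
A simulator inherits every fidelity guarantee that $M$ has with respect to $\mu$, with failure probability larger by at most $\alpha$.

\paragraph{Differential privacy}
A mechanism is $(\epsilon,\delta)$-differentially private if $\Pb[M(D)\in E]\le e^\epsilon\Pb[M(D')\in E]+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record \citep{dmns,dworkroth}.
We use the following extension.

\begin{definition}\label{def:outside}
Let $M'$ map $D\in X^N$ to a pair $(Y,T)$ with $T\subseteq[N]$.
It is \emph{$(\epsilon,\delta)$-differentially private outside $T$} if, for every $i$, all $D,D'$ that differ only in record $i$, and every set $E$ of pairs,
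\[
\Pb[M'(D)\in E,\ i\notin T]\le e^\epsilon\,\Pb[M'(D')\in E,\ i\notin T]+\delta .
\]
\end{definition}

When $T$ is always empty, this is ordinary differential privacy.
The inequality persists if the records indexed by $T$ are published, because they agree in $D$ and $D'$ whenever $i\notin T$.
The usual proof of basic composition also applies: over several releases the $\epsilon$'s and $\delta$'s add, and the named sets are united.

Other relaxations exempt a targeted subpopulation \citep{kearns}, or let the privacy loss depend on the record and the output \citep{redberg}.
In learning with public data \citep{abm}, the exempt records are fixed in advance.
Here they are selected from the data, as in a stable compression scheme \citep{bhmz}, and the selection must be private.

\paragraph{Differential privacy and generalization}
Differential privacy and sample compression both imply generalization that survives post-processing \citep{cummings}.
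\citet{sz} unified the two through \emph{conditional mutual information} (CMI).
Draw an array $\tilde D$ of $m$ pairs of independent records from $\mu$.
Let $\sigma\in\{0,1\}^m$ be uniform, and let $\tilde D_\sigma$ contain the record that $\sigma$ selects from each pair.
Then
\[
\cmi_\mu(M)=I\big(\sigma;M(\tilde D_\sigma)\mid\tilde D\big).
\]
We measure CMI in bits and all other information quantities in nats.

Several results go from stability or accuracy back to privacy.
They differ from ours as follows.

(1) Replicability and TV-stability imply differential privacy with polynomially more samples \citep{stable,kalavasis}.
So does every privacy measure that obeys the axioms of \citet{blanc}.
These hypotheses are strong enough to protect all records.
They therefore cannot cover an algorithm that truly reveals a few.

(2) \citet{stable} reduce $\delta$ from $O(m^{-3})$ to any smaller value.
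No such reduction is possible from $\delta=1/m$, which permits publishing a raw record.
Our result applies to every $\delta$.

(3) \citet{afzali} build private samplers for every learnable class of distributions.
For $n$ samples, their construction uses a learner with TV error $O(1/n)$.
We allow any error and charge it to the number of named records.

\paragraph{Membership inference attacks}
These attacks try to decide whether a record was used in training \citep{shokri}.
We use two standard models.

In the model of \citet{lin}, the attacker holds one record.
A test is a function $\psi(x,y)\in[0,1]$, which may depend on $\mu$.
Let $Y=M(D)$ with $D\sim\mu^m$.
The true positive rate $\tp$ is $\E\psi(x,Y)$ for a uniformly chosen record $x$ of $D$.
The false positive rate $\fp$ is the same expectation for an independent $x\sim\mu$.
We write
\[
\roc_{M,\mu}(\phi)=\sup\{\tp:\fp\le\phi\},\qquad \roc_M(\phi)=\sup_\mu\roc_{M,\mu}(\phi).
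\]
\citet{lira} argue that small $\phi$ is the relevant regime.

In the second model \citep{hayes,sablayrolles}, the attacker holds a pool that contains the training set.

\begin{definition}\label{def:exposure}
Fix a pool $U\in X^p$.
Choose an $m$-subset $S\subseteq[p]$ uniformly, and let $Y$ be the output of $M$ on the records $U_S$ in random order.
The Bayes-optimal attack flags
\[
L(U,Y)=\{i\in[p]:\Pb[i\in S\mid Y]\ge 1/2\}.
\]
The \emph{exposure} is its expected number of true positives, $k(U)=\E|S\cap L(U,Y)|$.
We write $k_p(\mu)=\E k(U)$ for $U\sim\mu^p$, and $k_p(D)$ for the average of $k(D_B)$ over all $p$-subsets $B$ of the indices of a dataset $D$.
\end{definition}

Attacks are the main tool for proving that differential privacy is impossible \citep{buv,dssuv}.
\citet{attias} and \citet{voitovych} bound from below the number of traceable records in convex optimization.
The latter also observe that some problems, such as learning thresholds, admit no private algorithm although few records need be traceable.
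Our theorem describes this intermediate regime in general.
We know of no earlier result that turns a bound on the number of traceable records into privacy for the rest.

\section{Bounds on Differential Privacy Outside a Named Set}\label{sec:dp}

A natural idea is to name the records whose posterior probability of membership exceeds a threshold.
This meets two obstacles.
Naming a record changes the posterior of the others and may expose them; \citet{onion} observed a similar cascade when vulnerable records are deleted.
Moreover, an unnamed record may decide whether another one crosses the threshold.
We handle both with a concave program.

Fix $\eta\in(0,1/2]$, $\lambda>0$, a finite set $A$, and weights $w(S)\ge0$ on the $m$-subsets of $A$.
Sums over $S$ will always omit sets of weight zero.
For a nonnegative vector $u=(u_T)$, indexed by the sets $T\subseteq A$ with $|T|\le m$, let
\begin{equation}\label{eq:program}
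Z_S(u)=\sum_{T\subseteq S}\lambda^{|T|}u_T,\qquad
\Phi(u)=\sum_{S}w(S)\ln Z_S(u)-(1-\eta)\sum_T u_T^{1/(1-\eta)} .
\end{equation}
The first term of $\Phi$ favors large sets $T$ that are shared by many plausible training sets.
The second is a regularizer.
By Lemma~\ref{lem:opt} below, $\Phi$ has a unique maximizer $u$.
Writing $Z_S=Z_S(u)$, we define the \emph{naming rule}
\begin{equation}\label{eq:rule}
\pi(T\mid S)=\frac{\lambda^{|T|}u_T}{Z_S}\qquad(T\subseteq S).
\end{equation}

Now let $D\in X^N$ and $\alpha,\epsilon,\delta\in(0,1]$.
For an $m$-subset $S\subseteq[N]$, let $w_y(S)$ be the probability that $M$ outputs $y$ on the records $D_S$ in random order.
Set
\begin{equation}\label{eq:params}
s=\frac\alpha8,\quad \eta=\frac1{\ln(N/s)},\quad \lambda=\frac{11m}{s\eta^2},\quad
\epsilon_1=\frac{s\epsilon}2,\quad t=\left\lceil\frac{\ln(2/\delta)}{\epsilon_1}\right\rceil,\quad q=\frac s{5t}.
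\end{equation}

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A dataset $D$ of $N$ records and a mechanism $M$ on $m$ records.}
\Output{An output $Y$ of $M$ and a named set $T$, or $(\bot,\emptyset)$.}
Draw a uniform $m$-subset $S\subseteq[N]$, and run $M$ on $D_S$ in random order to get $Y$\;
Form $A$ by adding to $S$ each other index independently with probability $q$\;
Draw $T\sim\pi(\cdot\mid S)$, where $\pi$ is the naming rule for the weights $w_Y$ on the $m$-subsets of $A$\;
With probability $P_D(Y,T)/W_D^0(Y,T)$ output $(Y,T)$; otherwise abort and output $(\bot,\emptyset)$\;
\caption{Release with a named set.}\label{alg}
\end{algorithm}

The last line of Algorithm~\ref{alg} uses the following quantities.
For $z=(y,T)$ and $0\le j\le t$,
\begin{align}
W_D^j(z)&=\min_{F\subseteq[N]\setminus T,\ |F|\le j}\Pb[\text{lines 1--3 produce $z$, and }A\cap F=\emptyset],\label{eq:W}\\
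P_D(z)&=(1-s)\sum_{j=0}^tc_jW_D^j(z),\qquad c_j=\frac{e^{\epsilon_1j}}{\sum_{l=0}^te^{\epsilon_1l}}.\label{eq:P}
\end{align}
Thus $W_D^0$ is the law of the pair after line 3, and $P_D\le W_D^0$.
The algorithm outputs $z$ with probability $P_D(z)$.

\begin{theorem}[Achievability]\label{thm:main}
Let $M$ be any mechanism on $m$ records, let $p\ge m$, and let $\alpha,\epsilon,\delta\in(0,1]$.
Suppose that
\begin{equation}\label{eq:N}
N\ge C\,\frac{pm\,\ln(2/\delta)}{\alpha^4\epsilon}\,\ln^2\frac{8N}\alpha ,
\end{equation}
where $C$ is a universal constant ($10^7$ suffices).
Then Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] It is $(\epsilon,\delta)$-differentially private outside $T$.
\item[(b)] On every dataset it aborts with probability at most $\alpha$. Hence it is an $\alpha$-simulator of $M$.
\item[(c)] On every dataset $D$,
\[
\E|T|\le(1+\alpha)\,k_p(D)+\alpha .
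\]
Hence $\E|T|\le(1+\alpha)k_p(\mu)+\alpha$ when $D\sim\mu^N$.
\end{enumerate}
\end{theorem}

The algorithm needs no knowledge of $\mu$ or of the exposure.
The next result shows that the cost in (c) is forced by the output distribution of $M$, however that output is produced.

\begin{proposition}[Converse]\label{prop:converse}
Let $M'$ be an $\alpha$-simulator of $M$ on $N$ records that is $(\epsilon,\delta)$-differentially private outside $T$, with $\alpha,\epsilon\in(0,1]$.
For every $\mu$ and $\phi>0$, the set named by $M'$ on $\mu^N$ satisfies
\[
\E|T|\ge m\,\roc_{M,\mu}(\phi)-3m\alpha-\frac{5N^2\phi}{\alpha^2}-N\delta .
\]
\end{proposition}

\paragraph{Discussion}
Naming the whole training set is always possible and costs $m$ records.
Theorem~\ref{thm:main} lowers this to the number that an attack actually finds.
Privacy in (a) holds for worst-case datasets, and $\delta$ can be negligible because it enters \eqref{eq:N} through a logarithm.
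The two results use different attack models.
Corollary~\ref{cor:general} restates the upper bound in terms of the ROC curve.

One can also impose a hard cap $K$ by aborting whenever $|T|>K$.
The proof of (a) is unchanged, and the probability of aborting grows by $\Pb[|T|>K]$.
With $K=0$ the mechanism is differentially private in the ordinary sense.

\subsection{Proof of Theorem~\ref{thm:main}}

The proof has three parts.
We show that the naming rule is insensitive to the deletion of an unnamed record.
We show that the named records are mostly exposed in a smaller pool.
We then use line 4 to turn insensitivity on most outputs into a worst-case guarantee.

Several ideas are borrowed.
Splitting a random set into a core and a well-spread remainder is standard for sunflowers \citep{alwz} and in density-restoring partitions \citep{gpw}.
Those splittings are greedy, and \eqref{eq:program} replaces them by a stable one.
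Its optimality conditions resemble those of rate--distortion theory \citep{blahut}, and its stability comes from regularization as in \citet{be}.
Lemma~\ref{lem:small} adapts the posterior resampling argument of \citet{mnsz}.
Equations \eqref{eq:W} and \eqref{eq:P} apply the interleaving idea of the shifted inverse mechanism \citep{fang,linder} to each output probability.

For the maximizer $u$ of \eqref{eq:program}, define
\[
Q(T)=u_T^{1/(1-\eta)},\qquad h(T)=\sum_{S\supseteq T}\frac{w(S)}{Z_S},
\]
and set both to zero on sets $T$ that do not index $u$.

\begin{lemma}[Optimality conditions]\label{lem:opt}
The function $\Phi$ has a unique maximizer, and $Z_S>0$ whenever $w(S)>0$.
For all $T$,
\begin{equation}\label{eq:kkt}
Q(T)^\eta=\lambda^{|T|}h(T),\qquad Q(T)=\sum_{S\supseteq T}w(S)\,\pi(T\mid S).
\end{equation}
Multiplying $w$ by $c>0$ multiplies $Q$ by $c$ and leaves $\pi$ unchanged.
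\end{lemma}
(Proof in Appendix~\ref{app:opt}.)
In particular, if $w$ is the law of $S$, then $Q$ is the law of $T$.

For $i\in A$, let $Q^{-i}$ be the solution for $A\setminus\{i\}$, with the weights restricted but not renormalized.
Call $T$ \emph{fragile} if $Q^{-i}(T)<Q(T)/4$ for some $i\in A\setminus T$.

\begin{lemma}[Stability]\label{lem:stable}
We have
\[
\sum_{T\ \mathrm{fragile}}Q(T)\le\frac{4m^{1+\eta}}{\eta^2\lambda}\sum_TQ(T).
\]
\end{lemma}
(Proof in Appendix~\ref{app:stable}.)
A large $\lambda$ gives stability, but it also encourages large named sets.
The next lemma offsets this by comparing with a pool smaller than $A$ by a factor of order $\lambda/s$.

\begin{lemma}[Named records are exposed]\label{lem:small}
Let $w$ be a probability distribution, $p\ge m$ and $0<s<1/2$.
Assume that $a=|A|$ satisfies $a\ge\max\{p,e^2p\lambda/s\}$ and $\eta\ln(a/s)\le1$.
Draw $S\sim w$.
Given $S$, independently draw $T\sim\pi(\cdot\mid S)$ and a uniform $p$-set $B$ with $S\subseteq B\subseteq A$.
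Let $L=\{i:\Pb[i\in S\mid B]\ge1/2\}$.
Then
\[
\E|T|\le\frac{\E|S\cap L|+2s}{1-2s}.
\]
\end{lemma}
(Proof in Appendix~\ref{app:small}.)

We now prove the theorem.
Since $t\le3\ln(2/\delta)/(s\epsilon)$ and $330e^2\cdot8^4<10^7$, conditions \eqref{eq:params} and \eqref{eq:N} give
\begin{equation}\label{eq:check}
\eta\le\frac12,\qquad \frac{4m^{1+\eta}}{\eta^2\lambda}\le s,\qquad \frac{qN}2\ge\frac{e^2p\lambda}s,\qquad \frac mN\le\epsilon_1,\qquad c_0\le\frac\delta2 .
\end{equation}
The second inequality uses $m^\eta\le e$.
Let $Q_{A,y}$ be the solution for the weights $w_y$ on $A$.
By \eqref{eq:kkt}, lines 1--3 produce the set $A$ and the pair $z=(y,T)$ with probability
\begin{equation}\label{eq:R}
R_D(A,z)=\binom Nm^{-1}q^{|A|-m}(1-q)^{N-|A|}\,Q_{A,y}(T).
\end{equation}
This depends on $D$ only through the records indexed by $A$.

\paragraph{Part (a)}
Let $D,D'$ differ only in record $i$, and let $z=(y,T)$ with $i\notin T$.
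If $F$ contains $i$, then by \eqref{eq:R} the probability in \eqref{eq:W} is the same for $D$ and $D'$.
Adding $i$ to a minimizer for $D'$ therefore gives $W_D^{j+1}(z)\le W_{D'}^j(z)$.
Because $c_{j+1}=e^{\epsilon_1}c_j$,
\begin{equation}\label{eq:pointwise}
P_D(z)\le e^{\epsilon_1}P_{D'}(z)+c_0W_D^0(z).
\end{equation}

It remains to treat the abort probability, which we denote by $P_D(\bot)$.
By \eqref{eq:P} it is at least $s$ on every dataset.
Since $T\subseteq S$, the outputs with $i\in T$ have total probability at most $m/N$.
Exchange $D$ and $D'$ in \eqref{eq:pointwise} and sum over all $z$ with $i\notin T$.
This gives
\[
1-P_D(\bot)\ge e^{-\epsilon_1}\Big(1-P_{D'}(\bot)-\frac mN-c_0\Big)\ge1-P_{D'}(\bot)-\frac mN-c_0-\epsilon_1 .
\]
Hence $P_D(\bot)\le P_{D'}(\bot)+s\epsilon+c_0\le e^\epsilon P_{D'}(\bot)+c_0$.
Summing this and \eqref{eq:pointwise} over an event proves the inequality of Definition~\ref{def:outside}, with additive term $2c_0\le\delta$.

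\paragraph{Part (b)}
Let $F(z)$ attain the minimum in $W_D^t(z)$.
Since $W_D^j$ is nonincreasing in $j$,
\[
P_D(\bot)\le s+\sum_z\big(W_D^0(z)-W_D^t(z)\big)=s+\sum_z\ \sum_{A:\,A\cap F(z)\ne\emptyset}R_D(A,z).
\]
By Lemma~\ref{lem:stable} and \eqref{eq:check}, the terms in which $T$ is fragile for $Q_{A,y}$ sum to at most $s$.
In any other term, each $i\in A\cap F(z)$ lies outside $T$, so \eqref{eq:R} gives
\[
R_D(A,z)\le\frac{4q}{1-q}R_D(A\setminus\{i\},z)\le5q\,R_D(A\setminus\{i\},z).
\]
These terms sum to at most $\sum_z\sum_{i\in F(z)}5q\,W_D^0(z)\le5qt=s$.
So $P_D(\bot)\le3s\le\alpha$.
When $D\sim\mu^N$, the value $Y$ of line 1 has exactly the law of $M$ on $\mu^m$, and the simulation claim follows.

\paragraph{Part (c)}
Aborting only shrinks $T$, so we may consider the set drawn in line 3.
The size of $A$ has mean at least $qN$ and variance at most $qN$.
By Chebyshev's inequality and \eqref{eq:check}, the event $|A|<qN/2$ contributes at most $4m/(qN)\le s$ to $\E|T|$.

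Now condition on $Y$ and on a set $A$ with $|A|\ge qN/2$.
The conditional law of $S$ is proportional to $w_Y$ on the $m$-subsets of $A$.
By \eqref{eq:params} and \eqref{eq:check}, Lemma~\ref{lem:small} applies to this law.
Given also the set $B$ of that lemma, the law of $S$ is proportional to $w_Y$ on the $m$-subsets of $B$.
So the set $L$ of the lemma is $L(D_B,Y)$ from Definition~\ref{def:exposure}.
Given only $|A|$, the pair $S\subseteq B$ is uniform among nested pairs of sizes $m$ and $p$ in $[N]$.
The conditional expectation of $|S\cap L|$ given $|A|$ is therefore $k_p(D)$.
Altogether,
\[
\E|T|\le\frac{k_p(D)+2s}{1-2s}+s\le(1+\alpha)k_p(D)+\alpha .
\]
Finally, $\E k_p(D)=k_p(\mu)$ for $D\sim\mu^N$.\qed

\subsection{Proof of Proposition~\ref{prop:converse}}

We first show that a confident attack on $M$ works against all of its simulators, private or not.

\begin{lemma}\label{lem:transfer}
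If $M'$ is an $\alpha$-simulator of $M$ on $N$ records, with $\alpha\in(0,1]$, then for every $\mu$ and $\phi>0$,
\[
N\,\roc_{M',\mu}(\phi/\alpha)\ge m\,\roc_{M,\mu}(\phi)-3m\alpha-\frac{2N^2\phi}{\alpha^2}.
\]
\end{lemma}
(Proof in Appendix~\ref{app:transfer}.)

Take a test $\psi$ against $M'$ with $\fp\le\phi/\alpha$, and let $x_i$ be record $i$ of $D\sim\mu^N$.
Replacing $x_i$ by a fresh record makes the output independent of $x_i$ without changing its law.
Definition~\ref{def:outside} thus gives
\[
\E\psi(x_i,Y)\le\Pb[i\in T]+e^\epsilon\phi/\alpha+\delta .
\]
Summing over $i$ yields $N\,\roc_{M',\mu}(\phi/\alpha)\le\E|T|+3N\phi/\alpha+N\delta$.
Together with Lemma~\ref{lem:transfer}, this proves the proposition.\qed

\section{Bounds on Exposure to Membership Inference Attacks}\label{sec:mi}

Theorem~\ref{thm:main} turns any upper bound on exposure into a privacy guarantee.
We give four such bounds for general mechanisms and specialize them to GANs.
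We then identify the optimal number of named records exactly.

\begin{proposition}[Bounds on exposure]\label{prop:bounds}
Let $p\ge2m$, $r=m/(p-m)$ and $k=k_p(\mu)$. Then:
\begin{enumerate}
\item[(a)] $\big(1-\frac{m^2}{2p}\big)\,k\le m\,\roc_M(2m/p)$.
\item[(b)] $\big(\log_2(2-r)-r\log_2\frac2r\big)\,k\le\cmi_\mu(M)$.
\item[(c)] $(1-re^{\epsilon_0})\,k\le m\delta_0$ if $M$ is $(\epsilon_0,\delta_0)$-differentially private.
\item[(d)] $\ln\big(\frac p{2em}\big)\,k\le I(S;Y\mid U)\le I(D;M(D))$, where $U\sim\mu^p$, the pair $(S,Y)$ is as in Definition~\ref{def:exposure}, and $D\sim\mu^m$.
\end{enumerate}
\end{proposition}

In the next two corollaries, $\alpha\in(0,1]$ is a constant and $\Lambda=\ln(2/\delta)/\epsilon$.
The notation $\tilde O$ hides logarithms of its argument.

\begin{corollary}[Named records for general mechanisms]\label{cor:general}
For each case below, $M$ has an $\alpha$-simulator on $N$ records that is $(\epsilon,\delta)$-differentially private outside $T$ and satisfies $\E|T|\le(1+\alpha)K+\alpha$ for every $\mu$.
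\begin{enumerate}
\item[(a)] $K=m\,\roc_M(\phi)$ and $N=\tilde O(m^2(m+1/\phi)\Lambda)$, for any $\phi\in(0,1]$.
\item[(b)] $K=\cmi_\mu(M)$ and $N=\tilde O(m^2\Lambda)$.
\item[(c)] $K=m\delta_0$ and $N=\tilde O(e^{\epsilon_0}m^2\Lambda)$, if $M$ is $(\epsilon_0,\delta_0)$-differentially private.
\item[(d)] $K=2\ell$ and $N=\tilde O(m^3\Lambda)$, if $M$ is a compression scheme of size $\ell$, that is, its output is a fixed function of $\ell$ records that it selects from its input.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\alpha/3$ in place of $\alpha$.
For (a)--(c), choose $p$ so that the factor multiplying $k$ in Proposition~\ref{prop:bounds} is at least $1/(1+\alpha/3)$, and in (a) also $p\ge2m/\phi$.
This requires $p=O(m^2+m/\phi)$, $O(m)$ and $O(e^{\epsilon_0}m)$, respectively.
For (d), the output takes at most $p^\ell$ values given $U$, so $I(S;Y\mid U)\le\ell\ln p$.
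Taking $p=\lceil(2em)^2\rceil$ gives $k\le2\ell$.
\end{proof}

\begin{corollary}[Named records for GANs]\label{cor:gan}
Let $M$ train a generator $g$ on $m$ records, by any procedure, and output $n$ independent samples from $g$.
With $N=\tilde O(m^2\Lambda)$, Algorithm~\ref{alg} is an $\alpha$-simulator of $M$, is $(\epsilon,\delta)$-differentially private outside $T$, and for every $\mu$ satisfies
\[
\E|T|\le(1+\alpha)\,n\,\E\big[d_{\mathrm{KL}}(g,\mu)\big]+\alpha .
\]
\end{corollary}

\begin{proof}
We have $I(D;M(D))\le I(g;M(D))\le\E\,d_{\mathrm{KL}}(g^n,\mu^n)=n\,\E\,d_{\mathrm{KL}}(g,\mu)$.
Rounding the samples can only lower the mutual information.
Now use Proposition~\ref{prop:bounds}(d) with $p=15m$, for which $\ln(p/(2em))\ge1$.
\end{proof}

Parts (a) and (b) of Corollary~\ref{cor:general} are sharp, including the constant.
Define
\[
k_*(M)=m\lim_{\phi\downarrow0}\roc_M(\phi).
\]
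Let $\mathrm{Named}_\alpha(M)$ be the infimum of $\sup_\mu\E|T|$ over all $N$ and all $\alpha$-simulators on $N$ records that are $(1,\alpha/N)$-differentially private outside $T$.
Let $\mathrm{Info}_\alpha(M)$ be the infimum of $\sup_\mu\cmi_\mu(M')$ over all $\alpha$-simulators $M'$.

\begin{theorem}\label{thm:equal}
For every mechanism $M$ on $m$ records and every $\alpha\in(0,1]$, both $\mathrm{Named}_\alpha(M)$ and $\mathrm{Info}_\alpha(M)$ lie in the interval $[k_*(M)-(3m+1)\alpha,\ k_*(M)]$.
Consequently,
\[
\lim_{\alpha\downarrow0}\mathrm{Named}_\alpha(M)=k_*(M)=\lim_{\alpha\downarrow0}\mathrm{Info}_\alpha(M).
\]
\end{theorem}

\paragraph{Discussion}
These results answer the question of when generalization implies differential privacy.
Generalization in the sense of CMI always does, except for one record per bit.
This is a converse to the bounds of \citet{sz}: up to simulation, privacy and the release of selected records are the only ways to obtain small CMI.

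For GANs, the proof of Theorem 2 of \citet{lin} bounds the KL error by $O(m^{-1/2})$ when approximation and optimization errors are neglected.
In that setting Corollary~\ref{cor:gan} names $O(n/\sqrt m)+\alpha$ records and gives all others a negligible $\delta$.
It needs no assumption on the distribution of the trained parameters.
It also shows a benefit of releasing samples instead of parameters, since the bound is proportional to the number of samples released.

The limit in Theorem~\ref{thm:equal} is of interest on infinite domains.
On a finite domain, the informative statements are the finite-sample bounds of Corollary~\ref{cor:general}(a) and Proposition~\ref{prop:converse}.
Up to their error terms, they place the best number of named records between the values of $m\,\roc_M$ at $\mathrm{poly}(m,\Lambda,\log N)/N$ and at $1/\mathrm{poly}(N)$.

\subsection{Proof of Proposition~\ref{prop:bounds}}

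Write $L=L(U,Y)$.
Every flagged index is in $S$ with posterior probability at least $1/2$, and the posterior probabilities sum to $m$.
Hence
\begin{equation}\label{eq:flag}
\E|L\setminus S|\le k,\qquad \E|L|\le2k,\qquad |L|\le2m .
\end{equation}

For (a), fix $U$ and let $\nu$ be its empirical distribution.
Put $L(U,y)=\emptyset$ for outputs $y$ that cannot occur in Definition~\ref{def:exposure}.
Consider the test that accepts $(x,y)$ when $x$ is a record indexed by $L(U,y)$.
Equal records have equal posteriors, so under $\nu$ this test has $\fp\le2m/p$.
A sample from $\nu^m$ uses distinct indices with probability at least $1-m^2/(2p)$.
Conditionally on this event, we are in the experiment of Definition~\ref{def:exposure}.
So $m\,\tp\ge(1-m^2/(2p))k(U)$, and we average over $U$.

For (b) and (c), we work in the experiment that defines CMI.

\begin{lemma}\label{lem:flags}
Suppose an attacker sees $\tilde D$ and $M(\tilde D_\sigma)$ and, using independent randomness, flags some of the $2m$ records.
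Let $\kin$ and $\kout$ be the expected numbers of flagged records that were and were not selected by $\sigma$.
For every $c\in(0,1]$,
\[
\cmi_\mu(M)\ge\kin\log_2(2-c)-\kout\log_2(2/c).
\]
If $M$ is $(\epsilon_0,\delta_0)$-differentially private, then $\kin\le e^{\epsilon_0}\kout+m\delta_0$.
\end{lemma}
(Proof in Appendix~\ref{app:flags}.)

Let the attacker add $p-2m$ fresh records to $\tilde D$, shuffle all $p$ records into a pool $U$, and flag according to $L(U,Y)$.
This reproduces the experiment of Definition~\ref{def:exposure} with $U\sim\mu^p$, so $\kin=k$.
Given $(U,S,Y)$, the unselected records of $\tilde D$ occupy a uniform $m$-subset of $[p]\setminus S$.
By \eqref{eq:flag}, $\kout\le rk$.
Lemma~\ref{lem:flags} with $c=r$ gives (b) and (c).

For (d), let $e^\theta=p/(2m)\ge1$.
For a fixed set $L$ and a uniform $m$-subset $S_0$ of $[p]$,
\[
\E e^{\theta|S_0\cap L|}=\sum_{J\subseteq L}(e^\theta-1)^{|J|}\,\Pb[J\subseteq S_0]\le\Big(1+\frac{e^\theta m}p\Big)^{|L|}\le e^{|L|/2}.
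\]
The Donsker--Varadhan inequality states that $d_{\mathrm{KL}}(P,P_0)\ge\E_Pf-\ln\E_{P_0}e^f$.
Apply it to the posterior and the prior of $S$, with $f(S)=\theta|S\cap L|$, and average over $(U,Y)$.
By \eqref{eq:flag},
\[
I(S;Y\mid U)\ge\theta k-\tfrac12\E|L|\ge(\theta-1)k .
\]
The second inequality in (d) is data processing, because $Y$ depends on $(U,S)$ only through the training records.\qed

\subsection{Proof of Theorem~\ref{thm:equal}}

The remaining ingredient is that a named record costs at most one bit.

\begin{lemma}\label{lem:cmi}
Let $M'$ be a mechanism on $N$ records that is $(\epsilon,\delta)$-differentially private outside $T$, with $\epsilon\le1$.
Then $\cmi_\mu(M')\le\E|T|+2N(\epsilon^2+\delta)$, where the expectation is under $\mu^N$.
\end{lemma}
(Proof in Appendix~\ref{app:cmi}.)

For the upper bounds, fix $\alpha'\in(0,\alpha]$ and $p\ge2m^2$.
Take $\epsilon=N^{-2/3}$ and $\delta=N^{-2}$.
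For all large $N$, condition \eqref{eq:N} holds with $\alpha'$ in place of $\alpha$, and $\delta\le\alpha/N$.
Theorem~\ref{thm:main} and Proposition~\ref{prop:bounds}(a) then give a simulator, admissible in both infima, with
\[
\sup_\mu\E|T|\le(1+\alpha')\,\frac{m\,\roc_M(2m/p)}{1-m^2/(2p)}+\alpha' .
\]
By Lemma~\ref{lem:cmi}, its CMI exceeds this bound by at most $4N^{-1/3}$.
Letting $N\to\infty$, then $p\to\infty$ and $\alpha'\to0$, shows that both infima are at most $k_*(M)$.

For the lower bound on $\mathrm{Named}_\alpha(M)$, take the supremum over $\mu$ in Proposition~\ref{prop:converse} and let $\phi\to0$.

For the lower bound on $\mathrm{Info}_\alpha(M)$, let $M'$ be an $\alpha$-simulator on $N$ records.
Given a test $\psi$, flag each record $x$ of $\tilde D$ with probability $\psi(x,Y)$.
Then $\kin=N\,\tp$ and $\kout=N\,\fp$, so Lemma~\ref{lem:flags} gives
\[
\sup_\mu\cmi_\mu(M')\ge N\,\roc_{M'}(\phi/\alpha)\log_2(2-c)-\frac{N\phi}\alpha\log_2\frac2c .
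\]
Apply Lemma~\ref{lem:transfer}, let $\phi\to0$, and then let $c\to0$.
We obtain $\sup_\mu\cmi_\mu(M')\ge k_*(M)-3m\alpha$.\qed

\section{Discussion}\label{sec:discussion}

We have shown that the output of any training algorithm can be reproduced by publishing some records and giving differential privacy to the rest.
The number of published records is the number that membership inference finds at a small false positive rate.
It is also the least conditional mutual information with which the output can be reproduced.
The two privacy notions studied by \citet{lin} are therefore tied to each other, and to generalization, by a single quantity.

\paragraph{Limitations and future work}\mbox{}

(1) The guarantee applies to a model trained on a random subsample of a larger dataset.
It does not certify an existing model whose training set is known to the attacker.
We do not know whether the factor $m$ in $N=\tilde O(pm\Lambda)$ is necessary.

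(2) Algorithm~\ref{alg} is not computationally efficient.
It evaluates output probabilities on exponentially many training sets.
An efficient version for specific generative models would be valuable.

(3) Named records receive no protection.
Each record is named with probability at most $m/N$, but an application that must protect everyone can use the result only when the exposure is well below one.

(4) Exposure is defined through the optimal attack.
The failure of a particular empirical attack does not bound it from above, so a guarantee requires an analytic bound such as those of Proposition~\ref{prop:bounds}.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

The function $\Phi$ is continuous from the nonnegative orthant to $[-\infty,\infty)$.
It is finite at the all-ones vector and tends to $-\infty$ as $\|u\|\to\infty$.
It is strictly concave on the convex set where it is finite.
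So it has a unique maximizer, and there $Z_S>0$ whenever $w(S)>0$.

At the maximizer, the partial derivative in $u_T$ is $\lambda^{|T|}h(T)-Q(T)^\eta$.
If $u_T>0$, it vanishes.
If $u_T=0$, it is at most zero by optimality and equals $\lambda^{|T|}h(T)\ge0$, so it vanishes again.
This is the first identity in \eqref{eq:kkt}.
Multiplying by $u_T=Q(T)^{1-\eta}$ gives the second.

Replacing $(w,u)$ by $(cw,c^{1-\eta}u)$ multiplies $\Phi$ by $c$ and adds a constant that does not depend on $u$.
This gives the last claim.\qed

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

The claim is trivial if $w=0$.
Otherwise, by Lemma~\ref{lem:opt}, we may scale so that $\sum_Sw(S)=\sum_TQ(T)=1$.

Fix $i\in A$, and use primes for the solution on $A\setminus\{i\}$.
For $T\not\ni i$, the first identity in \eqref{eq:kkt} gives
\[
Q(T)^\eta-Q'(T)^\eta=\lambda^{|T|}\sum_{S\supseteq T,\ S\not\ni i}w(S)\Big(\frac1{Z_S}-\frac1{Z'_S}\Big)+\lambda^{|T|}h(T\cup\{i\}).
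\]
Multiply by $u_T-u'_T$ and sum over $T\not\ni i$.
The first term on the right becomes
\[
\sum_{S\not\ni i}w(S)(Z_S-Z'_S)\Big(\frac1{Z_S}-\frac1{Z'_S}\Big)\le0 .
\]
Therefore
\begin{equation}\label{eq:mono}
\sum_{T\not\ni i}(u_T-u'_T)\big(Q(T)^\eta-Q'(T)^\eta\big)\le\sum_{T\not\ni i}(u_T-u'_T)_+\,\lambda^{|T|}h(T\cup\{i\}).
\end{equation}

Every term on the left of \eqref{eq:mono} is nonnegative, and terms with $Q(T)=0$ vanish on the right.
We may thus restrict to $Q(T)>0$, which implies $h(T)>0$.
For these $T$, define
\[
d_{T,i}=\Big(1-\frac{u'_T}{u_T}\Big)_+,\qquad b_{T,i}=\frac{h(T\cup\{i\})}{h(T)}.
\]
Since $Q(T)=\lambda^{|T|}u_Th(T)$, the right side of \eqref{eq:mono} is $\sum_{T\not\ni i}Q(T)d_{T,i}b_{T,i}$.
When $d_{T,i}>0$, the corresponding term on the left is
\[
Q(T)\,d_{T,i}\Big(1-(1-d_{T,i})^{\eta/(1-\eta)}\Big)\ge\eta\,Q(T)\,d_{T,i}^2 ,
\]
because $(1-d)^\gamma\le1-\gamma d$ for $\gamma=\eta/(1-\eta)\in[\eta,1]$.
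The Cauchy--Schwarz inequality now gives
\[
\sum_{T\not\ni i}Q(T)d_{T,i}^2\le\frac1{\eta^2}\sum_{T\not\ni i}Q(T)b_{T,i}^2 .
\]

If $Q'(T)<Q(T)/4$, then $u'_T/u_T<4^{-(1-\eta)}\le1/2$, so $d_{T,i}>1/2$.
Summing over $i$,
\begin{equation}\label{eq:fragile}
\sum_{T\ \mathrm{fragile}}Q(T)\le\frac4{\eta^2}\sum_TQ(T)\sum_{i\in A\setminus T}b_{T,i}^2 .
\end{equation}

Every $S$ has $m$ elements, so $\sum_{i\in A\setminus T}b_{T,i}=m-|T|\le m$.
Put $v_T=\sum_{i\in A\setminus T}Q(T\cup\{i\})/Q(T)$.
By \eqref{eq:kkt},
\[
b_{T,i}=\frac1\lambda\Big(\frac{Q(T\cup\{i\})}{Q(T)}\Big)^\eta\le\frac{v_T^\eta}\lambda .
\]
Also $\sum_TQ(T)v_T\le\sum_T|T|Q(T)\le m$, so Jensen's inequality gives $\sum_TQ(T)v_T^\eta\le m^\eta$.
The right side of \eqref{eq:fragile} is therefore at most $4m^{1+\eta}/(\eta^2\lambda)$.\qed

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

Write $\rho=p/a$ and $w[B]=\sum_{S\subseteq B}w(S)$.
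Given $B$, the law of $S$ is $w(S)/w[B]$ on the subsets of $B$.
Draw $S'$ from this law, independently of $(S,T)$ given $B$, and let $J=T\setminus S'$.
An index of $T\setminus L$ is missing from $S'$ with conditional probability more than $1/2$.
Since $T\subseteq S$,
\[
\E|T|\le\E|S\cap L|+2\,\E|J| .
\]
It is thus enough to prove that
\begin{equation}\label{eq:goal}
\E|J|\le s\,(\E|T|+1).
\end{equation}

For $T\subseteq S\subseteq B$ and $S'\subseteq B$, the probability of $(S,T,B,S')$ is
\[
w(S)\cdot\frac{\lambda^{|T|}u_T}{Z_S}\cdot\binom{a-m}{p-m}^{-1}\cdot\frac{w(S')}{w[B]} .
\]
Fix sets $J_0\subseteq T_0$.
Multiply this probability by $Z_S/Z_{S'}$, and sum over the outcomes with $T=T_0$ and $J=J_0$.
The sum of $w(S)/w[B]$ over $T_0\subseteq S\subseteq B$ is at most $\one\{J_0\subseteq B\}$.
The set $S'$ contains $T_0\setminus J_0$ and is disjoint from $J_0$.
For each such $S'$, at most a fraction $\rho^{|J_0|}$ of the $\binom{a-m}{p-m}$ sets $B\supseteq S'$ contain $J_0$.
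Using \eqref{eq:kkt}, we obtain
\begin{align}
\E\Big[\frac{Z_S}{Z_{S'}}\one\{T=T_0,\ J=J_0\}\Big]
&\le\lambda^{|T_0|}u_{T_0}\,\rho^{|J_0|}\,h(T_0\setminus J_0)\notag\\
&=(\rho\lambda)^{|J_0|}\,Q(T_0)^{1-\eta}\,Q(T_0\setminus J_0)^\eta .\label{eq:tilt}
\end{align}

Almost surely $Q(T)>0$.
Then $h(T\setminus J)\ge h(T)>0$, so $Q(T\setminus J)>0$ as well.
Define the positive random variable
\[
G=\frac{Z_S}{Z_{S'}}\Big(\frac s{\rho\lambda}\Big)^{|J|}(1+s)^{-|T|}\Big(\frac{Q(T)}{Q(T\setminus J)}\Big)^\eta .
\]
By \eqref{eq:tilt},
\[
\E G\le\sum_{T_0}Q(T_0)(1+s)^{-|T_0|}\sum_{J_0\subseteq T_0}s^{|J_0|}=1 .
\]
Jensen's inequality gives $\E\ln G\le0$.
The sets $S$ and $S'$ have the same law, so $\E\ln(Z_S/Z_{S'})=0$.
By assumption $s/(\rho\lambda)\ge e^2$.
Hence
\begin{equation}\label{eq:logs}
2\,\E|J|\le s\,\E|T|+\eta\,\E\ln\frac{Q(T\setminus J)}{Q(T)} .
\end{equation}

Let $H$ denote entropy.
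Because $T$ has law $Q$, we have $\E\ln(1/Q(T))=H(T)$.
Gibbs' inequality gives $\E\ln(1/Q(T\setminus J))\ge H(T\setminus J)$.
The sets $T\setminus J$ and $J$ determine $T$, so the last expectation in \eqref{eq:logs} is at most
\[
H(T)-H(T\setminus J)\le H(J).
\]
Apply Gibbs' inequality again, now with the distribution $J_0\mapsto(s/a)^{|J_0|}(1+s/a)^{-a}$ on the subsets of $A$.
It gives $H(J)\le\E|J|\ln(a/s)+s$.
Since $\eta\ln(a/s)\le1$, inequality \eqref{eq:logs} implies $2\E|J|\le s\E|T|+\E|J|+s$.
This is \eqref{eq:goal}.\qed

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Take a test $\psi$ against $M$ with $\fp\le\phi$ and true positive rate $\tau$.
Set $\psi(\cdot,y)=0$ for every $y$ outside the range of $M$, and for every $y$ with $\E_{x\sim\mu}\psi(x,y)>\phi/\alpha$.
By Markov's inequality, the true positive rate remains at least $\tau-\alpha$.
The new test has $\E_{x\sim\mu}\psi(x,y)\le\phi/\alpha$ for all $y$.
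Its false positive rate against $M'$ is therefore at most $\phi/\alpha$.

Let $p=\lceil N^2/\alpha\rceil\le2N^2/\alpha$.
Draw $U=(x_1,\dots,x_p)\sim\mu^p$, and define
\[
f(U,y)=\min\Big\{m,\ \sum_{i=1}^p\psi(x_i,y)\Big\}.
\]
Run $M$ on $m$ records and $M'$ on $N$ records, drawn from $U$ with replacement.
Call the outputs $Y$ and $Y'$.
The simulation property holds for the empirical distribution of $U$, so
\[
\E f(U,Y)\le\E f(U,Y')+m\alpha .
\]

In each run, the drawn indices are distinct except with probability at most $N^2/(2p)\le\alpha/2$.
Condition on distinct indices.
The drawn records are then i.i.d.\ from $\mu$, and the other records of $U$ are independent of the output.
Hence
\begin{align*}
\E f(U,Y)&\ge m(\tau-\alpha)-m\alpha/2,\\
\E f(U,Y')&\le N\,\roc_{M',\mu}(\phi/\alpha)+p\phi/\alpha+m\alpha/2 .
\end{align*}
Combine the three inequalities and take the supremum over $\psi$.\qed

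\section{Proof of Lemma~\ref{lem:flags}}\label{app:flags}

From the flags, build a product distribution $\nu=\prod_i\nu_i$ on $\{0,1\}^m$.
If exactly one record of pair $i$ is flagged, $\nu_i$ gives that record probability $1-c/2$.
Otherwise $\nu_i$ is uniform.
The distribution $\nu$ is a function of the attacker's view, and the attacker's randomness is independent of everything else.
Gibbs' inequality gives
\[
\cmi_\mu(M)\ge m-\E\log_2\frac1{\nu(\sigma)}=\sum_{i=1}^m\E\log_2\big(2\nu_i(\sigma_i)\big).
\]
Let $\chi_{\mathrm{in}}$ and $\chi_{\mathrm{out}}$ indicate that the selected and the unselected record of pair $i$ are flagged.
The quantity $\log_2(2\nu_i(\sigma_i))$ is $\log_2(2-c)$ if only $\chi_{\mathrm{in}}$ is one, is $\log_2c$ if only $\chi_{\mathrm{out}}$ is one, and is zero otherwise.
In all four cases it is at least $\chi_{\mathrm{in}}\log_2(2-c)-\chi_{\mathrm{out}}\log_2(2/c)$.
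Summing over $i$ proves the first claim.

For the second, fix $\tilde D$, the attacker's randomness and all bits except $\sigma_i$.
Let $E_b$ be the event that record $b$ of pair $i$ is flagged.
Flipping $\sigma_i$ changes one input record, so
\[
\Pb[E_b\mid\sigma_i=b]\le e^{\epsilon_0}\,\Pb[E_b\mid\sigma_i=1-b]+\delta_0 .
\]
Average over $b$ and over the fixed variables, and sum over $i$.\qed

\section{Proof of Lemma~\ref{lem:cmi}}\label{app:cmi}

The bits of $\sigma\in\{0,1\}^N$ are independent, so the chain rule gives
\[
\cmi_\mu(M')\le\sum_{i=1}^NI\big(\sigma_i;(Y,T)\mid\sigma_{-i},\tilde D\big),
\]
with information measured in bits.
Fix $i$, $\sigma_{-i}$ and $\tilde D$.
Let $P_0$ and $P_1$ be the laws of $z=(Y,T)$ when $\sigma_i=0$ and $\sigma_i=1$.
The binary entropy of $x$ is at least $4x(1-x)$ bits.
The information about $\sigma_i$ is therefore at most
\[
\sum_z\frac{(P_0(z)-P_1(z))^2}{2(P_0(z)+P_1(z))}.
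\]

Each term is at most $(P_0(z)+P_1(z))/2$.
So the outputs with $i\in T$ contribute at most the conditional probability that $i\in T$.

For an output with $i\notin T$, let $P_-\le P_+$ be the two probabilities in increasing order, and let $\xi(z)=(P_+-e^\epsilon P_-)_+$.
Definition~\ref{def:outside}, used in both directions, shows that these $\xi(z)$ sum to at most $2\delta$.
Since $e^\epsilon-1\le2\epsilon$, we have $P_+-P_-\le2\epsilon P_-+\xi(z)$.
The term for $z$ is thus at most
\[
\frac{4\epsilon^2P_-^2+\xi(z)^2}{P_-+P_+}\le2\epsilon^2P_-+\xi(z).
\]
These outputs contribute at most $2\epsilon^2+2\delta$ in total.
Averaging over $\sigma_{-i}$ and $\tilde D$ and summing over $i$ proves the lemma.\qed

\end{document}
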